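# HOW MANY TRIALS DOES LEARNING ON A CURVED SURFACE TAKE? AN EXACT GEODESIC LAW FOR FEASIBLE ITERATIVE LEARNING CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot that learns to draw on a curved workpiece must stay near the surface in every trial, although its model is inexact. We determine the minimax number of trials that this requires, including the leading constant. Let $\delta$ be the surface tolerance, and let the model error be small, much larger than $\delta$, and have $s$-th derivative bounded by $r$. For every smooth model that is nonsingular along a shortest feasible path, and at every level $\sigma\ge0$ of Gaussian measurement noise, the answer is $(1+o(1))\,c_s(\theta)L$ with $L=d\,(r/\delta)^{1/s}$. Here $d$ is the geodesic distance to the target within the feasible command manifold, and $c_s$ is a universal function of $\theta=2\sigma^2\delta^{-2}\log L$. The lower bound covers all adaptive and randomized learning laws. It is attained by following a near-shortest path and extrapolating past residuals. For $s=2$, the count is asymptotic to $d\sqrt{r/\delta}$ without noise, and its constant under strong noise comes from Fuller's optimal control problem.

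## 1 INTRODUCTION

In drawing and polishing, a single trial that lifts the tool or presses it into the workpiece can spoil the task. Iterative learning control (ILC) compensates for model error by repeating the task (Bristow et al., 2006). On a curved surface this creates a conflict. The model error at a command is measured by executing that command, but it must already be known to within the tolerance for the execution to be acceptable.

Riemannian ILC (Anonymous, 2027) keeps every iterate on the manifold of feasible commands, and its authors prove asymptotic stationarity and avoidance of prescribed strict saddles. It requires that manifold to be known exactly. For uncertain linear plants, Liao-McPherson et al. (2022) use only commands that are feasible for all candidate plants. This excludes the target when the model error there exceeds the tolerance. Meindl et al. (2020) instead move the reference gradually, in steps limited by the constraint margin. Safe exploration methods give upper bounds on the samples needed to explore under an unknown inequality constraint (Sui et al., 2015; Prajapat et al., 2024). To our knowledge, no previous result identifies even the optimal order of the number of trials for surface-constrained ILC.

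Our central idea is that this nonlinear, high-dimensional problem reduces, with no first-order loss, to extrapolation on a line. The learner makes the reduction by following a shortest path. An adversary makes it by letting the model error depend on the distance from the initial command. This lets us answer the following question:

*How many trials are necessary and sufficient to learn the target if the true output must remain near the surface throughout?*

Our contributions are as follows:

1. We construct an ILC law that remains feasible under nonparametric model error (Section 3.1).
2. We prove that no law needs asymptotically fewer trials, at any noise level. The model, surface, horizon, and target enter the optimal count only through one geodesic distance (Theorem 1).
3. We evaluate the constant in its limiting regimes (Theorem 2) and derive consequences for calibration and initialization (Section 4).

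Several ingredients are classical. The algorithm combines numerical continuation (Allgower & Georg, 1990) with higher-order ILC (Bien & Huh, 1989). Khasminskii & Liptser (2002) give rates for tracking a smooth signal online. The link between Gaussian sup-norm estimation and optimal recovery is due to Korostelev (1993) and Donoho (1994), and Leonov (1997) connected it to Fuller's problem. In those estimation problems the design is given. Here the learner chooses it, may try to jump ahead, and must predict each value before observing it. We also use Smolyak's duality lemma (see Micchelli & Rivlin, 1977) and zero counting for splines in the style of Micchelli et al. (1976).

## 2 PRELIMINARIES AND SETUP

### 2.1 Iterative Learning Control with Model Error

A command $u\in\mathbb R^p$ is a full input sequence. It must lie in a compact set $\mathcal U$, and $\mathbb R^p$ carries an arbitrary norm $\|\cdot\|$. An output $y=(y(1),\dots,y(N))$ has samples in $\mathbb R^{d_y}$, and $|y|:=\max_t|y(t)|_2$. Trial $k$ returns

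$$y_k=Y(u_k)+\sigma\xi_k,\qquad Y=\hat Y+e,$$

where the $\xi_k$ are independent standard Gaussian vectors. The model $\hat Y$ is known and smooth. The error $e$ is unknown and belongs to

$$\mathcal E:=\big\{e\in C^s(\mathbb R^p):\ e(u_0)=0,\ \ |e(u)|\le\rho,\ \ |D^se(u)[v,\dots,v]|\le r\|v\|^s\ \text{ for all }u,v\big\}.$$

Here $s\ge2$ is an integer and $r>0$. The initial command $u_0$ is one whose output is already known, for example from a demonstration.

### 2.2 Geometry of Feasible Commands

Let $\mathcal S\subset\mathbb R^{d_y}$ be a compact smooth hypersurface without boundary, with signed distance $\phi$. The feasible commands of the model form the set

$$\mathcal M:=\{u\in\mathcal U:\hat Y(u)\in\mathcal S^N\}.$$

We take $u_0\in\mathcal M$ and a target $y^{\rm des}\in\mathcal S^N$. Let $d$ be the least $\|\cdot\|$-length of a path in $\mathcal M$ from $u_0$ to $\hat Y^{-1}(y^{\rm des})$. No product structure is assumed, so dynamic and redundant plants are included.

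### 2.3 Safe Designs on the Line

Let $\mathcal G$ be the set of functions $g:\mathbb R\to\mathbb R$ with $g^{(s-1)}$ 1-Lipschitz. Let $\mathcal G_0$ consist of those that vanish on $(-\infty,0]$. For a finite multiset $X\subset\mathbb R$, write $X_{<x}=X\cap(-\infty,x)$ and $\|g\|_X^2=\sum_{z\in X}g(z)^2$.

For $\theta\ge0$, call $X\subset[0,\ell)$ *$\theta$-safe* if, for all $x\in(0,\ell]$ and $g\in\mathcal G_0$,

$$\|g\|^2_{X_{<x}}\le\theta\quad\Longrightarrow\quad|g(x)|\le1 .$$

Let $n_\theta(\ell)$ be the least size of such a design. Cutting a safe design in two gives two safe designs, so $n_\theta$ is superadditive. We may therefore define

$$c_s(\theta):=\lim_{\ell\to\infty}\frac{n_\theta(\ell)}{\ell}=\sup_{\ell>0}\frac{n_\theta(\ell)}{\ell},\qquad J_s:=\inf\Big\{\int_{-\infty}^0g^2:\ g\in\mathcal G,\ g(0)=1\Big\}.$$

### 2.4 Problem Setup

A learning law chooses each $u_k\in\mathcal U$ as a measurable function of earlier trials and internal randomness. It knows everything except $e$. A run of $K$ trials *succeeds* if

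$$\operatorname{dist}\big(Y(u_k)(t),\mathcal S\big)\le\delta\quad\text{for all }k\le K,\ t\le N,\qquad\text{and}\qquad|Y(u_K)-y^{\rm des}|\le\delta .$$

Fix $\alpha\in(0,1)$. Let $K^*$ be the least $K$ for which some law succeeds with probability at least $1-\alpha$ for every $e\in\mathcal E$. The natural scales are

$$h:=(\delta/r)^{1/s},\qquad L:=d/h,\qquad\theta_\delta:=2\sigma^2\delta^{-2}\log L .$$

## 3 ALGORITHM AND ANALYSIS

### 3.1 Geodesic Extrapolation ILC

The algorithm uses three objects, all prepared offline (Appendix B).

The first is a smooth, nearly shortest path $\pi:\mathbb R\to\mathcal M$ with $\|\pi'\|\le1$. It equals $u_0$ for $t\le0$ and a fixed point of $\hat Y^{-1}(y^{\rm des})$ for $t\ge T$.

The second is a smooth local model inverse $U(t,w)$, defined for $|w|\le w_0$, with

$$U(t,0)=\pi(t),\qquad\hat Y(U(t,w))=\hat Y(\pi(t))-w. \tag{3.1}$$

The third is a filter. For weights $a$ on a finite multiset $X$, define the worst extrapolation bias at $x$ by

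$$B_x(a):=\sup_{g\in\mathcal G}\Big|g(x)-\sum_{z\in X}a_zg(z)\Big|.$$

A *$\theta$-filter* is a periodic, locally finite multiset $Z\subset\mathbb R$ with a periodic family of finitely supported weights $a_z=(a_{zz'})_{z'<z}$. For some margin $\mu>0$, it must satisfy

$$B_z(a_z)+\sqrt\theta\,|a_z|_2\le1-\mu\qquad(z\in Z). \tag{3.2}$$

**Algorithm 1** Geodesic Extrapolation ILC

**Input:** Path $\pi$, inverse $U$, filter $(Z,a)$, and repetition count $m$.

1. Set $\hat e_z=0$ for $z\le0$.
2. **For** the positive $z\in Z$ in increasing order, ending with the first that has $hz\ge T$:
   - Predict $w_z\leftarrow\sum_{z'<z}a_{zz'}\hat e_{z'}$, clipped to $|w_z|\le w_0$.
   - Execute $u=U(hz,w_z)$ in $m$ trials, and let $\bar y$ be the mean output.
   - Store the residual $\hat e_z\leftarrow\bar y-\hat Y(u)$.
3. **Return** the last command.

### 3.2 Main Results

#### Exact trial complexity

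**Assumption 1 (Regular shortest path).** We have $0<d<\infty$. Some shortest path lies in the interior of $\mathcal U$, and $D\hat Y$ is surjective along it.

**Assumption 2 (Accurate but insufficient model).** As $\delta\to0$, the bound $\rho=\rho(\delta)$ satisfies $\rho\to0$ and $\rho/\delta\to\infty$. The noise level $\sigma=\sigma(\delta)\ge0$ is arbitrary, and all other data are fixed.

**Theorem 1.** *Under Assumptions 1–2,*

$$K^*=(1+o(1))\;c_s(\theta_\delta)\;d\,(r/\delta)^{1/s}.$$

*More precisely, for every $\varepsilon>0$ and all sufficiently small $\delta$, the following hold.*

*(i) An instance of Algorithm 1 uses at most $(1+\varepsilon)c_s(\theta_\delta)L$ trials and succeeds with probability at least $1-\alpha$ for every $e\in\mathcal E$.*

*(ii) Every law that uses at most $(1-\varepsilon)c_s(\theta_\delta)L$ trials succeeds with probability less than $1-\alpha$ for some $e\in\mathcal E$.*

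Since $\alpha$ is arbitrary, the minimax success probability passes from zero to one at this threshold. Part (ii) needs only $0<d<\infty$ and $\rho/\delta\to\infty$. Its proof perturbs only the last output sample, so it also holds when plants must be causal.

**Proof sketch.** For (i), the ideal correction along $\pi$ has $s$-th derivative at most $(1+o(1))r$. Over $O(L)$ predictions, the filtered noise stays below about $\delta\sqrt{\theta_\delta/m}\,|a_z|_2$, so (3.2) keeps all outputs feasible. Optimal safe designs can be joined into a filter whose density is close to $c_s(\theta)$ (Appendix B).

For (ii), we use normal errors that depend on intrinsic distance from $u_0$. A slowly varying random error makes long jumps fail. A learner that crosses a segment in too few trials leaves a point where some perturbation is large but hard to detect. A zero-counting argument shows that this perturbation can be kept large beyond that point, so the learner cannot step over it. Inserting it costs the learner probability of order at least $L^{-1+c}$ for some $c>0$. Hence only $o(L)$ segments can be crossed quickly (Appendix C). When the noise vanishes, a small random model error plays its role (Appendix D).

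#### The universal constant

**Theorem 2.** *For every $s\ge2$, the following hold.*

*(i) We have $0<J_s<\infty$ and $\max\{(s!)^{-1/s},\theta/J_s\}\le c_s(\theta)<\infty$. Moreover, $c_s(\theta)/\theta\to1/J_s$ as $\theta\to\infty$. In particular, $c_s(\theta)\asymp1+\theta$.*

*(ii) For $s=2$,*

$$c_2(0)=1,\qquad J_2=\frac25\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/4}=0.2667\ldots$$

**Proof sketch.** Averaging over translates of a near-minimizer for $J_s$ bounds the density of any safe design from below. Uniform grids match this bound as $\theta\to\infty$. For $s=2$, a potential function on the unobserved slope gives $c_2(0)$, and Fuller's value function gives $J_2$ (Appendix A).

## 4 CONSEQUENCES FOR CURVED-SURFACE DRAWING

### 4.1 Explicit Trial Counts

For $s=2$, the two theorems give

$$K^*\sim\begin{cases}d\sqrt{r/\delta},&\sigma^2\log(1/\delta)\ll\delta^2,\\[2pt] J_2^{-1}\,d\sqrt r\;\sigma^2\delta^{-5/2}\log(1/\delta),&\sigma^2\log(1/\delta)\gg\delta^2,\end{cases}$$

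where $J_2^{-1}\approx3.749$. In the first regime, take equally spaced points with spacing just below one and predict by

$$w_{k+1}=\hat e_k+(\hat e_k-\hat e_{k-1}).$$

This is a $0$-filter. Thus momentum of weight one on the residuals is asymptotically optimal among all learning laws.

For a kinematic drawing robot, let $\mathcal U$ be a product over nodes, $\hat Y(u)(t)=\mathrm{FK}(q_t)$, and $\|u\|=\max_t|q_t|_2$. Then $d$ is the largest Riemannian distance that any node must travel to its target within $\{q:\mathrm{FK}(q)\in\mathcal S\}$. Theorem 1 remains true if $\mathcal E$ is restricted to nodewise errors $e(u)(t)=e_t(q_t)$. Part (i) is inherited. For part (ii), perturb only the farthest node and apply the case $N=1$.

### 4.2 Feasibility, Calibration, and Initialization

If intermediate trials may leave the surface, $O((1+\sigma^2/\delta^2)\log(1/\delta))$ trials suffice. One iterates the contraction $w\mapsto e(U(T,w))$ of Appendix B.2 with averaged measurements. Up to logarithms, feasibility therefore costs a factor $\delta^{-1/s}$.

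The formula for $K^*$ does not contain $\rho$. With $r$ fixed, reducing the size of the model error saves nothing at first order while $\rho\gg\delta$, although one trial suffices once $\rho\le\delta$.

Anonymous (2027) ask how task similarity affects the value of reusing a learned command as an initialization. When only the initial command and its output are carried over, Theorem 1 answers this: the cost is, to first order, proportional to its geodesic distance from the new target.

## 5 CONCLUSION

The intrinsic geometry of feasible commands determines the cost of learning on a surface for every algorithm. That cost is a geodesic distance times a factor that depends only on smoothness, tolerance, and noise.

The result is asymptotic for a fixed horizon, and the noise affects measurements only. Large model errors, shortest paths through kinematic singularities, and a closed form for $c_s(\theta)$ at intermediate noise remain open.

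## A EXTRAPOLATION ON THE LINE

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A.1 Compactness and Duality

**Lemma 1. Compactness.** Let $g_j\in\mathcal G$, and let $I$ be a bounded interval of positive length. Let $Q_j$ be either $\int_Ig_j^2$ or its Riemann sum on a uniform grid whose mesh tends to zero. If $Q_j$ is bounded, a subsequence of $(g_j)$ converges in $C^{s-1}$ on compact sets to some $g\in\mathcal G$, and $Q_j\to\int_Ig^2$ along it. In particular, $Q_j\to0$ implies $g_j\to0$ in $C^{s-1}(I)$.

**Proof.** On $I$, each $g_j$ is a polynomial of degree less than $s$ plus a uniformly bounded Taylor remainder. The bound on $Q_j$ bounds the coefficients of these polynomials. Apply the Arzelà–Ascoli theorem. □

**Lemma 2. Smolyak duality.** If $E:=\sup\{g(x):g\in\mathcal G,\ \|g\|_X^2\le\theta\}$ is finite, then

$$E=\min_a\big(B_x(a)+\sqrt\theta\,|a|_2\big).$$

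**Proof.** Every $a$ gives an upper bound on $E$. Conversely, the function

$$\Phi(v)=\sup\{g(x):g\in\mathcal G,\ g|_X+\nu=v,\ |\nu|_2\le\sqrt\theta\}$$

is concave on a symmetric convex domain, and $\Phi(0)=E$. It therefore has a supergradient $a$ at $0$. Thus $g(x)-a\cdot g|_X-a\cdot\nu\le E$ for all admissible $g$ and $\nu$. Take suprema. □

### A.2 Perturbations That Cannot Be Skipped

**Lemma 3. Plateau lemma.** Let $x>0$, let $X\subset[0,x)$ be a finite multiset, and let $g_0\in\mathcal G_0$. There is $g\in\mathcal G_0$ with $\|g\|_X\le\|g_0\|_X$ and $g\ge g_0(x)$ on all of $[x,\infty)$.

**Proof.** We first consider the problem of Lemma 2 with $\theta>0$ and a multiset $X\subset(-\infty,x)$ that has at least $s$ distinct points. Its supremum is finite and attained at some $g\in\mathcal G$. We claim that

$$g^{(j)}(x)\ge0\qquad(0\le j<s). \tag{A.1}$$

*Step 1: optimality conditions.* Let $a$ be optimal in Lemma 2. Since $B_x(a)<\infty$, the weights reproduce polynomials of degree less than $s$, and in particular $a\ne0$. The Peano kernel

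$$\Psi(t)=\frac{(x-t)_+^{s-1}-\sum_za_z(z-t)_+^{s-1}}{(s-1)!}$$

is piecewise polynomial, of class $C^{s-2}$, compactly supported, and positive just left of $x$. Taylor's formula gives $B_x(a)=\int|\Psi|$ and

$$E=g(x)=\int\Psi g^{(s)}+\sum_za_zg(z)\le\int|\Psi|+\sqrt\theta\,|a|_2=E .$$

Hence $g^{(s)}=\operatorname{sign}\Psi$ almost everywhere on $\{\Psi\neq0\}$, and $g(z)=\sqrt\theta\,a_z/|a|_2$ for $z\in X$.

*Step 2: counting signs.* An *alternation* of length $k$ is an increasing sequence of $k$ points at which a function has strictly alternating signs. Let $(t_0,x)$ be the longest interval ending at $x$ on which $\Psi$ has finitely many zeros. Then $\Psi$ vanishes just outside it on both sides. Let $k$ be the greatest length of an alternation of $\Psi$ in this interval.

The functions $\Psi,\dots,\Psi^{(s-2)}$ vanish at both ends, so each differentiation lengthens an alternation by one. The step function $\Psi^{(s-1)}$ thus has an alternation of length $k+s-1$. Its jumps in $[t_0,x]$ then contain one of length $k+s$, which we may take to end at $x$.

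Up to the common factor $(-1)^s$, the jump at $x$ is $1$, and the jump at $z$ is $-a_z$ times the multiplicity of $z$. By Step 1, $g$ has an alternation of length $k+s-1$ in $[t_0,x)$ whose last sign is positive.

By the mean value theorem, differentiation turns an alternation of length $i\ge2$ into one of length $i-1$ with the same last sign. So $g^{(j)}$ has one of length $k+s-1-j$ in $[t_0,x)$ that ends positive.

Suppose $g^{(j)}(x)<0$. Append $x$ to this alternation and differentiate $s-j$ more times. Then $g^{(s)}=\operatorname{sign}\Psi$ has an alternation of length $k$ in $(t_0,x)$ that ends negative. Since $\Psi>0$ just left of $x$, it extends to length $k+1$. This contradiction proves (A.1).

Replacing $g$ on $[x,\infty)$ by its Taylor polynomial of degree $s-1$ at $x$ gives a maximizer with $g\ge E$ there.

*Step 3: passage to $\mathcal G_0$.* Apply this result to $X$ together with $\{-i/j:0\le i\le j\}$, with $\theta=\|g_0\|_X^2+1/j$. The function $g_0$ is admissible, so the maximizers are at least $g_0(x)$ on $[x,\infty)$. By Lemma 1, a subsequence converges as $j\to\infty$ to a function that vanishes on $[-1,0]$. Redefine this limit as zero on $(-\infty,-1]$. □

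### A.3 Proof of Theorem 2

**Part (i).** Finiteness of $J_s$ is clear, and Lemma 1 gives $J_s>0$. The functions $(\,\cdot-z)_+^s/s!$ show that a safe design has no gap longer than $(s!)^{1/s}$. Hence $c_s(\theta)\ge(s!)^{-1/s}$.

Take a near-minimizer for $J_s$. By Lemma 1, it and its first $s-1$ derivatives tend to zero at $-\infty$. Multiply it by a distant translate of $\chi$, and rescale its argument and values slightly. For each $\varepsilon>0$, this gives $A,\gamma>0$ and $g\in(1-\gamma)\mathcal G$ such that

$$g=0\text{ on }(-\infty,-A],\qquad g(0)\ge1+\gamma,\qquad\int_{-\infty}^0g^2\le(1+\varepsilon)J_s .$$

Let $X$ be any finite multiset and $\ell>A$. Averaging over $x\in[A,\ell]$ gives a point $x$ with

$$\|g(\cdot-x)\|^2_{X_{<x}}\le\frac{(1+\varepsilon)J_s|X|}{\ell-A}. \tag{A.2}$$

For a $\theta$-safe design the left side exceeds $\theta$. Hence $c_s(\theta)\ge\theta/J_s$.

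Now fix $0<J<J_s$. We claim that, for large $\theta$, the grid of spacing $J/\theta$ is $\theta$-safe for every $\ell$. Otherwise, translation and rescaling of values give $\theta_j\to\infty$ and $g_j\in\mathcal G$ with $g_j(0)=1$, such that the Riemann sums of $g_j^2$ over $(-\infty,0)$ are at most $J$. Lemma 1 yields a limit with $g(0)=1$ and $\int_{-\infty}^0g^2\le J$, which is impossible. So $c_s(\theta)\le\theta/J$ for large $\theta$. Since $c_s$ is nondecreasing, part (i) follows.

**Part (ii).** Let $s=2$. If $g\in\mathcal G$ vanishes at $i-1$ and $i$, then $|g|\le1$ on $[i,i+1]$. The integer grid is therefore $0$-safe, and $c_2(0)\le1$.

Conversely, list the distinct points of a $0$-safe design, together with the endpoints, as $0=z_0<\dots<z_{k+1}=\ell$. Suppose some $g\in\mathcal G_0$ vanishes at $z_0,\dots,z_i$ and has slope $v\ge0$ at $z_i$. For $i=0$ we take $v=0$. By scaling, every slope in $[-v,v]$ is attainable.

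Put $t=z_{i+1}-z_i$ and $b=(vt+t^2/2)^{1/2}$. Continuing with $g''=1$ shows that safety requires $b\le1$. We construct an attainable slope $\tilde v\ge0$ at $z_{i+1}$ for which

$$Q:=2-2t+(1-v)^2-(1-\tilde v)^2\ge0 .$$

- If $v\ge t/2$, start with slope $-t/2$ and use $g''=1$. Then $\tilde v=t/2$ and $Q=1-b^2+(1-v-t/2)^2\ge0$.
- If $v<t/2$, start with slope $-v$. Use $g''=-1$ for time $t-b$, and then $g''=1$ for time $b$. This gives $g(z_{i+1})=0$ and $\tilde v=2b-v-t\ge v$. Since $t\le\sqrt2\,b\le1+b$, we get $Q=2(1-b)(1+b-t+\tilde v-v)\ge0$.

Summing over $i$ gives $\ell\le k+3/2$. Hence $c_2(0)=1$.

For $J_2$, we use the solution of Fuller's problem (Fuller, 1960; Zelikin & Borisov, 1994). Let $V(x,y)$ be the minimum of $\int_0^\infty g^2$ subject to $|g''|\le1$, $g(0)=x$, and $g'(0)=y$. The function $V$ is $C^1$ and satisfies

$$V(\lambda^2x,\lambda y)=\lambda^5V(x,y)\quad(\lambda>0),\qquad x^2+yV_x=|V_y| .$$

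Its derivative $V_y$ vanishes on the switching curve $x=-\xi y|y|$, where $\xi=((\sqrt{33}-1)/24)^{1/2}$.

By time reversal and convexity, $J_2=V(1,-\xi^{-1/2})$. At that point $V_y=0$ and $V_x=\sqrt\xi$. Euler's identity $5V=2xV_x+yV_y$ gives $J_2=2\sqrt\xi/5$. □

## B THE UPPER BOUND

In Appendices B, C, and D.1 we assume that $\theta_\delta$ converges in $[0,\infty]$. Set

$$c:=\begin{cases}c_s(\lim\theta_\delta)&\text{if the limit is finite},\\ \theta_\delta/J_s&\text{otherwise}.\end{cases}$$

We prove $K^*\sim cL$. Appendix D.2 removes the convergence assumption.

### B.1 Nearly Optimal Filters

**Lemma 4.** For every $\theta\in[0,\infty)$ and $\varepsilon>0$, there is a $\theta$-filter with density at most $(1+\varepsilon)c_s(\theta)$.

**Proof.** *Step 1: joining designs.* Let $\eta\in(0,1]$. By Lemma 1, there is a finite uniform grid $\Gamma\subset[0,1]$ such that $g\in\mathcal G$ and $\|g\|_\Gamma^2\le\theta$ imply $\chi g\in(1+\eta)\mathcal G_0$.

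Take a smallest $\theta$-safe design $X\subset[0,\ell)$ with $\ell>1$. Let $Z$ be the multiset union of all translates of $X$ and $\Gamma$ by multiples of $\ell-1$. For $g\in\mathcal G$ and $x\in\mathbb R$, we have

$$\|g\|^2_{Z\cap[x-\ell,x)}\le\theta\quad\Longrightarrow\quad|g(x)|\le1+\eta . \tag{B.1}$$

Indeed, by periodicity we may assume $x\in(1,\ell]$. Then safety of $X$ applies to $\chi g/(1+\eta)$.

*Step 2: gaining a margin.* Fix $\lambda\in(0,1)$. Let $g\in\lambda^s\mathcal G$ satisfy $\|g\|^2_{Z\cap[x-\ell-1,x)}\le\theta$ and $g(x)\ge1/2$. By (B.1), $|g|\le2$ on $[x-1,x]$. Hence $|g'|\le C_s$ there, for a constant depending only on $s$.

Choose $\beta>1$ and $t\in(0,1]$ with

$$\beta\lambda^s\le1,\qquad\beta^2(\theta-\tfrac1{16})\le\theta,\qquad C_st\le\min\{\tfrac14,\tfrac12(1-\beta^{-1})\}.$$

If $Z$ misses $[x-t,x)$, apply (B.1) to $g+(1-\lambda^s)(\,\cdot-x+t)_+^s/s!$. This gives

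$$g(x)\le1+\eta-(1-\lambda^s)t^s/s!.$$

Otherwise, take $z\in Z\cap[x-t,x)$. Then $g(z)\ge1/4$, so $\|g\|^2_{Z\cap[z-\ell,z)}\le\theta-1/16$. Applying (B.1) to $\beta g$ at $z$ gives

$$g(x)\le(1+\eta)/\beta+C_st\le1+\eta-\tfrac12(1-\beta^{-1}).$$

Both gains are independent of $\eta$ and $\ell$. For small $\eta$, we obtain $g(x)\le1-\mu$ with some $\mu\in(0,1/2)$.

*Step 3: weights.* If $g\in\mathcal G$, then $g(\lambda\,\cdot)\in\lambda^s\mathcal G$. Step 2 and Lemma 2 therefore give weights satisfying (3.2) on $\lambda Z$, which we choose periodically. The density of $\lambda Z$ is at most

$$\frac{c_s(\theta)\ell+|\Gamma|}{\lambda(\ell-1)}.$$

Choose $\lambda$ near one, then $\eta$ and $\Gamma$, and finally $\ell$ large. □

### B.2 The Ideal Correction

Fix $\varepsilon>0$. By Assumption 1, $\mathcal M$ is a smooth manifold near a shortest path. Parametrize that path by arc length, extend it by constants, mollify it, and retract it onto $\mathcal M$. Its speed is then at most $1+o(1)$ as the mollification radius shrinks. A slight slowing and a time shift give $\pi$ with $T\le(1+\varepsilon)d$.

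The implicit function theorem solves (3.1) with $U(t,w)-\pi(t)$ in the range of $D\hat Y(\pi(t))^\top$. For small $w_0$, the map $U$ takes values in $\mathcal U$ and has bounded derivatives.

The Landau–Kolmogorov inequality on lines, followed by polarization, gives

$$\|D^je\|_\infty\le C\rho^{1-j/s}r^{j/s}=o(1)\qquad(0\le j<s).$$

This estimate and those below are uniform over $\mathcal E$. The map $w\mapsto e(U(t,w))$ thus has Lipschitz constant $\omega=o(1)$. Its fixed point $w^*(t)$ is $C^s$ in $t$, satisfies $|w^*|\le\rho$, and vanishes for $t\le0$.

Differentiate $w^*=e(U(t,w^*))$ repeatedly. For $j<s$, induction gives $|w^{*(j)}|\le o(1)(1+|w^{*(j)}|)$, so $w^{*(j)}=o(1)$. In particular, $\frac{d}{dt}U(t,w^*(t))=\pi'(t)+o(1)$. At order $s$, every term except the one containing $D^se$ carries a lower derivative of $e$. Therefore

$$|w^{*(s)}|\le(1+o(1))\,r. \tag{B.2}$$

### B.3 Feasibility of Every Trial

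If $\theta_\delta\to\theta<\infty$, use the $\theta$-filter of Lemma 4 and $m=1$. If $\theta_\delta\to\infty$, fix $\theta>0$ with $c_s(\theta)\le(1+\varepsilon)\theta/J_s$, and use its filter with $m=\lceil\theta_\delta/\theta\rceil$. In both cases $\limsup\theta_\delta/m\le\theta$. The number of trials is at most $((1+\varepsilon)^3+o(1))cL$.

Let $\nu_z$ be the averaged noise at $z$, with $\nu_z=0$ for $z\le0$. Each sample of $\sum_{z'}a_{zz'}\nu_{z'}$ is an isotropic Gaussian with coordinate variance at most $\sigma^2|a_z|_2^2/m$. There are $O(L)$ such samples. By a union bound, with probability $1-o(1)$ all have norm at most

$$(1+\mu/4)\,\sigma|a_z|_2\sqrt{2\log L/m}\le\delta\big(\sqrt\theta\,|a_z|_2+\mu/4+o(1)\big).$$

We work on this event. By (B.2), applied to each sample and each unit direction,

$$\Big|w^*(hz)-\sum_{z'}a_{zz'}w^*(hz')\Big|\le(1+o(1))\,\delta B_z(a_z).$$

Put $\Delta_z=w_z-w^*(hz)$, with $\Delta_z=0$ for $z\le0$. The stored residual satisfies $|\hat e_z-w^*(hz)-\nu_z|\le\omega|\Delta_z|$. Combining these bounds with (3.2) gives, before clipping,

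$$|\Delta_z|\le\delta\big(1-\tfrac34\mu+o(1)\big)+\omega|a_z|_1\max_{z'<z}|\Delta_{z'}| .$$

For small $\delta$, induction shows that $|\Delta_z|\le(1-\mu/2)\delta$ and that clipping never occurs. By (3.1),

$$|Y(U(hz,w_z))-\hat Y(\pi(hz))|\le(1+\omega)|\Delta_z|\le\delta .$$

The reference $\hat Y(\pi(hz))$ always lies in $\mathcal S^N$, and it equals $y^{\rm des}$ in the last trial. Thus the run succeeds, and $\limsup K^*/(cL)\le1$. □

## C THE LOWER BOUND

Fix a small $\varepsilon>0$. Consider a $K$-trial law whose success probability is at least $1-\alpha$ throughout $\mathcal E$. From Appendix C.2 onward we assume $\lim\theta_\delta>0$.

### C.1 Reduction to a Scalar Game

Let $\mathcal T_\kappa$ be the open $\kappa$-neighborhood of $\mathcal M$. For small $\kappa$, every path in $\mathcal T_\kappa$ from $u_0$ to $\{|\hat Y-y^{\rm des}|\le\kappa\}$ has length at least $d-\varepsilon$. Otherwise, letting $\kappa\to0$ and applying Arzelà–Ascoli would give a path in $\mathcal M$ to the target that is shorter than $d$. Fix such a $\kappa$, small enough that all samples of $\hat Y(\mathcal T_\kappa)$ lie well inside a tubular neighborhood of $\mathcal S$.

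Let $\psi_0$ be the path distance from $u_0$ within $\mathcal T_\kappa$, truncated at $d$. It is locally 1-Lipschitz. Mollification gives a smooth $\psi\le d$ on $\mathcal T_{\kappa/2}$ with $|D\psi[v]|\le\|v\|$ and $|\psi-\psi_0|\le\varepsilon$. Put

$$x(u)=\frac{\psi(u)-\varepsilon}{h},\qquad L'=\frac{d-3\varepsilon}{h}.$$

Let $\chi_\kappa$ be a smooth $[0,1]$-valued cutoff that is compactly supported in $\mathcal T_{\kappa/2}$ and equals one on $\mathcal T_{\kappa/4}$. For smooth $G$ vanishing on $(-\infty,0]$, let $e_G$ be zero except in its last sample, where

$$e_G(u)(N)=\delta\,G(x(u))\,\chi_\kappa(u)\,\nabla\phi\big(\hat Y(u)(N)\big).$$

Suppose that, for some fixed $\gamma>0$,

$$|G^{(s)}|\le1-\gamma/2,\qquad G,\dots,G^{(s-1)}\text{ are bounded independently of }\delta. \tag{C.1}$$

Then $e_G(u_0)=0$ and $|e_G|=O(\delta)$. Since $\delta h^{-s}=r$, we also have

$$|D^se_G[v,\dots,v]|\le\big((1-\gamma/2)r+O(h)\big)\|v\|^s .$$

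So $e_G\in\mathcal E$ for small $\delta$.

By compactness, commands in $\mathcal U\setminus\mathcal T_{\kappa/4}$ are infeasible for these plants when $\delta$ is small. For the remaining commands,

$$\phi(Y(u)(N))=\delta\big(G(x(u))-\zeta(u)\big),\qquad\zeta(u):=-\phi(\hat Y(u)(N))/\delta .$$

Their measured outputs can be simulated from $G(x(u))$ plus $\mathcal N(0,\sigma^2/\delta^2)$ noise. A successful final command has $|\hat Y(u)-y^{\rm des}|=O(\delta)$, and hence $x(u)\ge L'$.

The law therefore defines a player in the following game. In round $k$, the player chooses $x_k\le L$ and $\zeta_k$, and then observes $G(x_k)$ with this noise. The round is *feasible* if $|\zeta_k-G(x_k)|\le1$. A command outside $\mathcal T_{\kappa/4}$ is recorded, along with all later ones, as $(x_k,\zeta_k)=(0,\infty)$. The player *wins* if all rounds are feasible and $x_K\ge L'$. For every $G$ satisfying (C.1), it wins with probability at least $1-\alpha$.

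### C.2 A Finite Family of Perturbations

**Lemma 5.** There are $\ell>0$ and $\gamma\in(0,1)$ with the following property, where $n:=\lfloor(1-\varepsilon)c\ell\rfloor$. For each $R>0$, there is a finite set $\mathcal W\subset C_c^\infty(0,\infty)$ of functions with $|f^{(s)}|\le1-\gamma$. For all small $\delta$, every multiset $X\subset[0,\ell)$ with $|X|\le n$ admits $x\in(0,\ell]$ and $f\in\mathcal W$ such that

$$f>1\text{ on }[x,\ell+2R],\qquad\|f\|^2_{X_{<x}}\le(1-\gamma/2)\theta_\delta .$$

**Proof.** We first find $\ell$ and $\gamma$ such that each $X$ admits $x$ and $g$ with

$$g\in(1-\gamma)\mathcal G_0,\qquad g(x)\ge1+\gamma,\qquad\|g\|^2_{X_{<x}}\le(1-\gamma)\theta_\delta . \tag{C.2}$$

If $\theta_\delta\to\infty$, the right side of (A.2) is at most $(1-\varepsilon^2)\theta_\delta\,\ell/(\ell-A)$. Taking $\ell$ large and decreasing $\gamma$ gives (C.2).

If $\theta_\delta\to\theta\in(0,\infty)$, take $\ell$ with $n_\theta(\ell)>n$. Pad $X$ with copies of $\ell$ to regard it as a point of $[0,\ell]^n$. It is unsafe, so some $x$ and $g\in\mathcal G_0$ have $g(x)>1$ and $\|g\|^2_{X_{<x}}\le\theta$. Move $x$ slightly left so that $x\notin X$, and multiply $g$ by a factor slightly below one. The bounds on the derivative, the value, and the norm now all have slack, and they persist for nearby designs. A finite subcover of $[0,\ell]^n$ gives (C.2).

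By Lemma 3, we may strengthen (C.2) to $g\ge1+\gamma$ on $[x,\infty)$.

Each $g\in(1-\gamma)\mathcal G_0$ can be approximated in $C^{s-1}[0,\ell+2R]$ by some $f\in C_c^\infty(0,\infty)$ with the same derivative bound. To see this, approximate $g^{(s)}$ in $L^1[0,\ell+2R]$ by a smooth function with the same bound and compact support in $(0,\ell+2R)$. Integrate $s$ times from zero. Then multiply by $y\mapsto\chi(2-y/A')$ with $A'$ large. On the polynomial tail, this creates an $s$-th derivative of size only $O(1/A')$.

The set $(1-\gamma)\mathcal G_0$ is totally bounded in $C[0,\ell+2R]$. For any $\eta>0$, finitely many such $f$ therefore form an $\eta$-net. Replacing $g$ by a net point changes $\|g\|_{X_{<x}}$ by at most $\eta\sqrt n=O(\eta\sqrt{\theta_\delta})$. A small fixed $\eta$ proves the lemma. □

### C.3 Long Jumps

Let $\beta_0$ be a smooth $[0,1]$-valued function that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[-1,1]$. Define

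$$G_0(x)=\Lambda\sum_{i\ge1}\omega_i\,\beta_0(x/R-i),\qquad\Lambda=\frac4{1-\alpha}.$$

Fix $R$ so large that $|G_0^{(s)}|\le\gamma/4$ always holds. Take the corresponding $\mathcal W$ from Lemma 5. Let $\bar\ell$ be a multiple of $\ell$ such that all its members are supported in $(0,\bar\ell)$.

From now on, $G$ denotes a deterministic sum of translates of members of $\pm\mathcal W$, with disjoint supports in $(0,\infty)$. Let $\mathbb P_G$ be the law of the game against $G_0+G$, including the randomness of $G_0$. Every realization of $G_0+G$ satisfies (C.1).

Call round $k$ a *long jump* if $x_k>2R+\max\{0,x_1,\dots,x_{k-1}\}$. Consider the event that the first long jump occurs in round $k$ and that $x_k/R$ rounds to $i$. No earlier round meets the support of the $i$-th summand. So this event, and the choice $(x_k,\zeta_k)$ on it, do not depend on $\omega_i$. Since $\beta_0(x_k/R-i)=1$, the round is feasible with conditional probability at most $2/\Lambda$. This bound would remain valid with tolerance $2$ in place of $1$. Summing over $k$ and $i$ gives

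$$\mathbb P_G(\text{win with no long jump})\ge p_0:=(1-\alpha)/2 . \tag{C.3}$$

### C.4 The Cost of a Fast Crossing

For $b\ge0$, let $\tau_b$ be the first round with $x_k\ge b$. Let $A_b$ be the event that $\tau_b$ exists, all earlier rounds are feasible, and no round up to and including $\tau_b$ is a long jump. These events decrease in $b$. Put

$$N_b=\#\{k<\tau_{b+\ell}:x_k\ge b\},\qquad F_b=A_{b+\ell}\cap\{N_b\le n\}.$$

The probability $\mathbb P_G(A_b)$ depends only on the restriction of $G$ to $(-\infty,b)$. Likewise, $\mathbb P_G(F_b)$ depends only on its restriction to $(-\infty,b+\ell)$. Set $q=\varepsilon p_0$.

**Lemma 6. Insertion.** Let $\delta$ be small. Suppose $G=0$ on $[b,\infty)$ and $\mathbb P_G(F_b)\ge q$. Then some $G'=G\pm f(\cdot-b)$ with $f\in\mathcal W$ satisfies

$$\mathbb P_{G'}(A_{b+\bar\ell})\le\mathbb P_G(A_b)-\frac{q}{4|\mathcal W|}L^{-1+\gamma/4}.$$

**Proof.** For $f\in\mathcal W$, let $k_f$ be the first round with $f(x_k-b)>1$, and set

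$$V_f=\frac{\delta^2}{\sigma^2}\sum_{k<k_f}f(x_k-b)^2 .$$

On $F_b$, apply Lemma 5 to the points counted by $N_b$, shifted by $-b$, to obtain $x$ and $f$. Round $\tau_{b+x}$ is not a long jump, so it lands in $[b+x,b+\ell+2R]$. Hence $k_f\le\tau_{b+x}$, and the event

$$H_f=A_b\cap\{k_f\text{ exists},\ k_f\le\tau_{b+\ell},\ V_f\le(2-\gamma)\log L\}$$

occurs. Here we set $\tau_{b+\ell}=\infty$ if that round does not exist.

In round $k_f$, the two functions $G_0+G\pm f(\cdot-b)$ differ by more than $2$. The round is therefore infeasible for at least one of them. So there are $f$ and a sign, defining $G'$, for which

$$H:=H_f\cap\{\text{round }k_f\text{ is infeasible for }G_0+G'\}$$

has $\mathbb P_G(H)\ge q/(2|\mathcal W|)$.

The event $H$ is determined by $G_0$, the player's randomness, and the observations before round $k_f$. For these data, the log-likelihood ratio of $\mathbb P_{G'}$ to $\mathbb P_G$ is $M-V_f/2$. Here $M$ is a stopped $\mathbb P_G$-martingale with conditionally Gaussian increments and predictable variation $V_f$. Stop it before this variation exceeds $2\log L$. Chebyshev's inequality then gives

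$$\mathbb P_G\big(H,\ M<-\tfrac\gamma4\log L\big)\le\frac{32}{\gamma^2\log L}.$$

For small $\delta$, uniformly in $G$ and $b$, it follows that

$$\mathbb P_{G'}(H)=\mathbb E_G\big[1_He^{M-V_f/2}\big]\ge\frac{q}{4|\mathcal W|}L^{-1+\gamma/4}.$$

Under $G'$, the event $H$ is contained in $A_b$. It is disjoint from $A_{b+\bar\ell}$, because round $k_f$ is infeasible and precedes $\tau_{b+\bar\ell}$. Finally, $\mathbb P_{G'}(A_b)=\mathbb P_G(A_b)$. □

### C.5 Construction of the Hard Plant

Start with $G=0$ and $b=0$. While $b+\ell\le L'$, repeat the following step:

- If $\mathbb P_G(F_b)\ge q$, replace $G$ by the function $G'$ of Lemma 6 and increase $b$ by $\bar\ell$.
- Otherwise, call the block $[b,b+\ell)$ *slow* and increase $b$ by $\ell$.

The quantity $\mathbb P_G(A_b)\in[0,1]$ never increases during this construction. By Lemma 6, there are only $O(L^{1-\gamma/4})$ insertions. Hence there are $(1-o(1))L'/\ell$ slow blocks.

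Let $G$ be the final function. Later insertions do not change $\mathbb P_G(F_b)$ for a slow block, so this probability remains below $q$. By (C.3), $p_1:=\mathbb P_G(A_{L'})\ge p_0$. On $A_{L'}\setminus F_b$ we have $N_b\ge n+1>(1-\varepsilon)c\ell$, and distinct blocks count distinct rounds. Therefore

$$Kp_1\ge\sum_{b\ \rm slow}\mathbb E_G[N_b1_{A_{L'}}]\ge(1-o(1))(1-\varepsilon)\,cL'\,(p_1-q).$$

Thus $K\ge(1-o(1))(1-\varepsilon)^2cL'$. Letting $\varepsilon\to0$ gives $\liminf K^*/(cL)\ge1$. □

## D VANISHING NOISE AND COMPLETION OF THEOREM 1

### D.1 The Lower Bound When $\theta_\delta\to0$

A learner can add noise to its own observations, so it suffices to treat $\sigma=0$. We hide the perturbations in a small random model error.

*Step 1: constants.* Put $\lambda=1-\varepsilon/2$. Take $\ell$ so large that $n_0(\lambda\ell)>n:=\lfloor(1-\varepsilon)c\ell\rfloor\ge1$. Choose $\gamma>0$ with $(1+\gamma)\lambda^s\le1-2\gamma$.

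For any $X\in[0,\ell]^n$, the design $\lambda X\cap[0,\lambda\ell)$ is not $0$-safe. Rescale a function that shows this, and apply Lemma 3. We obtain $x\in(0,\ell]$ and $g$ with

$$g\in(1-2\gamma)\mathcal G_0,\qquad g=0\text{ on }X_{<x},\qquad g\ge1+\gamma\text{ on }[x,\infty). \tag{D.1}$$

Choose $R$ and $G_0$ as in Appendix C.3.

*Step 2: a substitute for noise.* Let $\beta$ be smooth, positive on $(0,\ell)$, and zero elsewhere. Choose $\varsigma>0$ such that $\|\beta P\|_{C^s}\le\gamma/4$ whenever $P$ has degree less than $n$ and coefficients bounded by $2\varsigma$.

On each block $[b,b+\ell)$ with $b\in\ell\mathbb Z\cap[0,L]$, set $W=(\beta P_b)(\cdot-b)$, and set $W=0$ elsewhere. The polynomials $P_b$ have degree less than $n$ and independent $\mathcal N(0,\varsigma^2/\log L)$ coefficients. By a union bound, $\|W\|_{C^s}\le\gamma/4$ with probability $1-O(1/L)$. On this event, $G_0+G+W$ satisfies (C.1).

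Run the player against $G_0+G+W$. Regard $W$ as observation noise, and now call a round feasible if

$$|\zeta_k-(G_0+G)(x_k)|\le1+\gamma/4 .$$

The player wins this relaxed game with probability at least $1-\alpha-o(1)$. Thus (C.3) holds with $p_0=(1-\alpha)/3$.

*Step 3: replacement for Lemma 5.* We claim there is a finite $\mathcal W\subset C_c^\infty(0,\infty)$, with $|f^{(s)}|\le1-\gamma$, that has the following property. Each $X\in[0,\ell]^n$ admits $x\in(0,\ell)$, $f\in\mathcal W$, and a polynomial $P$ of degree less than $n$ such that

$$f>1+\gamma/4\text{ on }[x,\ell+2R],\qquad f=\beta P\text{ on }X_{<x},\qquad|\mathrm{coef}(P)|_2\le\varsigma . \tag{D.2}$$

By compactness, it suffices to find one pair $(x,f)$ that works near each given design $X^*$.

Approximate $X^*$ by designs with distinct points, and pass to a subsequential limit in (D.1). This gives $g\in(1-2\gamma)\mathcal G_0$ and $\bar x\in(0,\ell]$ with $g\ge1+\gamma$ on $[\bar x,\infty)$. Choose $x\in(0,\bar x)\setminus X^*$ with $g>1+\gamma/2$ on $[x,\infty)$. If $z\in X^*_{<x}$ has multiplicity $j$, Rolle's theorem gives $g^{(i)}(z)=0$ for $i<\min(j,s)$.

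Smooth $g$ as in Lemma 5, choosing the approximation of $g^{(s)}$ to vanish near $X^*$. The result vanishes near $0$ and is a polynomial of degree less than $s$ near each such $z$. Its Taylor terms at $z$ of order below $\min(j,s)$ are arbitrarily small. Subtract these terms, multiplied by fixed cutoffs that equal one near the points $z>0$ and have disjoint supports in $(0,x)$.

We obtain $f$ with $|f^{(s)}|\le1-\gamma$ that satisfies the first condition in (D.2). It vanishes to order at least $j$ at each $z$.

The function $f/\beta$, taken to be zero near $0$, is smooth on $[0,x]$. Its Hermite interpolant at $X^*_{<x}$ is zero. Hermite interpolants depend continuously on their nodes, so (D.2) holds for all $X$ near $X^*$.

*Step 4: replacement for the likelihood ratio.* In Lemma 6, let $k_f$ be the first round with $f(x_k-b)>1+\gamma/4$. That round is again infeasible for one of the two signs.

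Condition on $G_0$, the player's randomness, and the polynomials of all other blocks. On $\{k_f\le\tau_{b+\ell}\}$, the two hypotheses differ before round $k_f$ only through observations in $(b,b+\ell)$. Repeated points add no information.

At up to $n$ distinct points, the values of $W$ form a nondegenerate Gaussian vector, with covariance $\Sigma$, say. Let $\mathbf f$ list the values of $f(\cdot-b)$ at those points. Factoring the density into successive conditional densities again gives a log-likelihood ratio $M-V_f/2$. The martingale $M$ now has predictable variation

$$V_f=\mathbf f^\top\Sigma^{-1}\mathbf f=\frac{\log L}{\varsigma^2}\min\big\{|\mathrm{coef}(P)|_2^2:\ \deg P<n,\ \beta P=f\text{ at the shifted points}\big\}.$$

Set $V_f=\infty$ if more than $n$ distinct points were used. On $F_b$, (D.2) gives $k_f\le\tau_{b+\ell}$ and $V_f\le\log L$ for some $f\in\mathcal W$. The rest of Lemma 6 and Appendix C.5 apply unchanged. Hence $\liminf K^*/L\ge c_s(0)$. □

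### D.2 Arbitrary Noise Levels

We have proved that $K^*/L\to c_s(\theta)$ whenever $\theta_\delta\to\theta<\infty$. We have also proved that $K^*/(\theta_\delta L)\to1/J_s$ whenever $\theta_\delta\to\infty$. Algorithm 1 attains both limits.

The first statement forces $c_s$ to be continuous. Given $\theta_j\to\theta<\infty$, apply it at each fixed $\theta_j$. This gives $\delta_j\to0$ and noise levels with $\theta_{\delta_j}=\theta_j$ and $|K^*/L-c_s(\theta_j)|\le1/j$. Applying it again along this sequence yields $c_s(\theta_j)\to c_s(\theta)$.

Every sequence $\delta\to0$ has a subsequence on which $\theta_\delta$ converges in $[0,\infty]$. Along that subsequence, continuity and Theorem 2(i) give $c\sim c_s(\theta_\delta)$. Both parts of Theorem 1 follow. □
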